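\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rst}{\curvearrowleft}
\newcommand{\Debt}{\mathrm{Debt}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\blacksquare$\par\medskip}

\title{The Price of Reaching an Expert Value under\\ an Unknown Non-Markovian Reward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An agent's rewards may depend on the order in which it has done things, according to rules it has not been told. We consider a known Markov decision process (MDP) with a reset action, whose rewards come from an unknown Mealy machine with $n$ nodes over $k\ge2$ observations. Rens, Raskin, Reynouard and Marra showed that any achievable mean payoff named by an expert is eventually obtained. Their theorem does not bound what is lost on the way.

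We determine this loss up to a polynomial factor. Let $N_k(n)$ be the number of accessible transition graphs with $n$ nodes. For rewards in $[0,1]$, we give a learner whose expected total shortfall from the expert value never exceeds $80kn^3N_k(n)(1+D)$, where $D$ is the shortfall that even an agent knowing the machine must accept. The learner does not know $n$, and the factor is independent of the MDP.

Moreover, we prove that for fixed $k$, no learner improves on the factor $N_k(n)$ by more than a polynomial in $n$, even on deterministic MDPs. The optimal factor is thus $\beta_k^{\,n}n^{(k-1)n+O(1)}$ for an explicit constant $\beta_k$. When the expert value is strictly below the optimum, a second learner obtains the optimum itself while keeping its shortfall bounded.
\end{abstract}

\section{\uppercase{Introduction}}

\noindent In an ordinary Markov decision process (MDP), the reward for a step is fixed by that step alone. Many tasks are not like this: a courier is paid at the door only if the right parcel was collected earlier. Such {\em non-Markovian} rewards can be described by a Mealy machine that reads the agent's observations and outputs rewards. An agent that does not know the machine must experiment, and experiments cost reward.

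In this work, we adopt the setting of Rens, Raskin, Reynouard and Marra \cite{rrrm}. The agent knows the MDP, may reset the system at any time, and is told by an expert a value $v$ that does not exceed the optimal mean payoff. The main theorem of \cite{rrrm} (Theorem 5.2 there) says that, with probability 1, a learner based on $L^*$ \cite{a87} finds a hypothesis of value at least $v$. The learner then earns at least $v$ in the long run. This guarantee is qualitative. It also needs the words queried by $L^*$ to be realizable in the MDP.

We measure the cost of learning by the {\em debt}: the largest expected total shortfall from $v$, over all rules for stopping the system. Even an agent that knows the machine may run up some debt $D$, because good rewards can be far away. The question is how much larger a learner's debt must be.

Our contribution is an answer that is tight up to a polynomial factor. Let $N_k(n)$ count the accessible transition graphs with $n$ nodes over $k$ observations, and take rewards in $[0,1]$.
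\begin{itemize}
\item[$(i)$] There is a learner with the guarantees of \cite{rrrm} whose debt is at most $80kn^3N_k(n)(1+D)$ (Theorem~\ref{th:upper}). The factor does not involve the size of the MDP, its probabilities, the time horizon or the gap between $v$ and the optimum. The learner needs no bound on $n$ and no assumption on realizable words.
\item[$(ii)$] On some deterministic MDP, every learner has debt at least $(1+D)N_k(n)/n^{O(1)}$ against some machine with $n$ nodes (Theorem~\ref{th:lower}). In the worst case, therefore, no method is essentially better than trying every transition graph.
\item[$(iii)$] If $v$ is strictly below the optimum, the optimum itself can be obtained with a similar bound on the debt (Theorem~\ref{th:opt}). Strictness is necessary.
\end{itemize}

\paragraph{Related Work} Several methods infer reward machines during reinforcement learning and converge in the limit \cite{xu20,gb20,d22}. The regret bounds of \cite{b23} are for a known machine. The PAC bounds of \cite{rd21} allow an unknown automaton, but depend on how likely its states are to be reached and how easily they are told apart.

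Playing against a given level is known as {\em satisficing}. Hajiabolhassan and Ortner \cite{ho25} obtain constant regret with respect to a level below the optimum, for Markovian rewards and unknown transitions. A transition graph can also be seen as a candidate state representation. Selecting among such candidates gives regret bounds that grow with time \cite{m13,n13}, so long-run optimality without an expert is not new in itself. Sample complexity roughly linear in the number of candidates is known for finite classes of general environments \cite{lhs13}. That result does not show whether the structure of automata permits something faster. When inputs can be chosen freely, it does: conformance testing then takes $k^n\,\mathrm{poly}(n)$ steps \cite{v73,c78}. Larrauri and Bloem \cite{lb22} give testing algorithms for inputs restricted by a known automaton. Our lower bound shows that such restrictions can force nearly exhaustive enumeration.

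Our learner combines three established ideas: optimistic initial rewards \cite{bt02}, the budget schedule of universal search \cite{l73}, and a stochastic version of the progress measures of energy games \cite{bcdgr11}. The lower bound refines the classical combination lock \cite{v73}. It rests on a counting theorem akin to that of Bassino, David and Sportiello \cite{bds12}, who show that a constant fraction of accessible automata are minimal. We borrow their idea of exploring from two nodes at once. Their outputs are independent of the transitions, whereas ours are determined by the transitions, so we need a separate proof.

\medskip
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:cost} defines debt. Section~\ref{sec:frame} describes the learner, and Section~\ref{sec:guar} proves its guarantees. Section~\ref{sec:lower} proves the matching lower bound. We end with some open questions.

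\section{\uppercase{Formal Preliminaries}}
\label{sec:prelim}

\noindent We recall the model of \cite{rrrm} and the published results that we use.

A non-rewarding MDP $M=\langle S,A,T,s_0\rangle$ has finite sets of states and actions, transition probabilities $T(s,a,s')$ and an initial state. Let $Z$ be a set of $k\ge2$ observations, two of which are called $\la$ and $\lb$. When action $a$ leads to state $s'$, the agent observes $\lambda(a,s')\in Z\uplus\{null\}$.

A {\em transition graph} has a finite set of nodes, a start node, and a successor $uz$ for each node $u$ and each $z\in Z$. We extend the notation $uz$ to words. The graph is {\em accessible} if every node can be reached from the start node. An accessible graph has no nontrivial automorphism.

A {\em Mealy reward machine} (MRM) $\R$ is an accessible transition graph with a real output $\delta_r(u,z)$ on each transition. Observing $z$ in node $u$ pays $\delta_r(u,z)$ and moves the machine to $uz$. Observing $null$ pays $c$ and leaves the node unchanged. An additional action $\rst$ pays $c_\rst$ and returns $M$ and $\R$ to their initial positions. The pairs (state, node), with actions $A\cup\{\rst\}$, form an ordinary MDP $M\otimes\R$. We write $x_0$ for its initial state.

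The agent knows $M$, $\lambda$, $c$, $c_\rst$ and the expert value $v$. It sees states and rewards, but not nodes. A strategy chooses actions from this history, possibly at random, and a {\em learner} is a strategy that does not depend on $\R$. With $r_t$ the reward at step $t$, the mean payoff is $\mathcal{MP}=\liminf_m\frac1m\sum_{t\le m}r_t$. The supremum of its expectation over all strategies is $V^*(\R)$.

Because of the reset, the reachable part of $M\otimes\R$ is communicating. Hence there is a function $\phi$ on it such that \cite[Ch.~8--9]{p94}
\begin{equation}\label{eq:bias}
V^*(\R)+\phi(x)=\max_a\E[r+\phi(x')\mid x,a],
\end{equation}
where $r$ and $x'$ are the next reward and state. We also use the martingale strong law: martingale differences $\xi_t$ with $\sum_t\E[\xi_t^2]/t^2<\infty$ satisfy $\frac1m\sum_{t\le m}\xi_t\to0$ with probability 1.

Let $N_k(n)$ be the number of accessible transition graphs with $n$ nodes, up to isomorphism. Write $\stir{m}{n}$ for the Stirling number of the second kind. Results of Korshunov \cite{k78} and Good \cite{g61}, in the form given in \cite{bn07}, state that for fixed $k\ge2$,
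\begin{equation}\label{eq:korsh}
N_k(n)=\Theta\Big(n\stir{kn}{n}\Big)=\Theta\big(\beta_k^{\,n}\,n^{(k-1)n+1/2}\big),
\qquad \beta_k=\frac{k^k(e^\zeta-1)}{e^{k-1}\zeta^k}.
\end{equation}
Here $\zeta$ is the positive root of $\zeta=k(1-e^{-\zeta})$. For instance, $\beta_2\approx2.27$. Constants in asymptotic notation may depend on $k$.

\section{\uppercase{Modeling the Cost of Learning}}
\label{sec:cost}

\subsection{Running Example}
\noindent An agent can either {\em work}, which produces observation $\la$, or {\em search} for a better tool. Searching produces $\lb$ with probability $\eta>0$ and $null$ otherwise. Only $\la$ is ever paid, and $c=c_\rst=0$. The one-node machine $\R_0$ always pays $1/2$ for $\la$. The two-node machine $\R_1$ pays $1/2$ for $\la$ before the first $\lb$, and $1$ after it. So $V^*(\R_0)=1/2$ and $V^*(\R_1)=1$.

If the machine is $\R_1$ and $v=1$, even an informed agent falls behind by about $1/\eta$. A bound that holds for all MDPs must therefore be relative to what an informed agent loses.

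\subsection{The Debt of a Strategy}
\begin{definition}[Debt]
The debt of a strategy $\pi$ at level $v$, and the informed debt, are
\[
\Debt_v(\pi,\R)=\sup_\tau\ \E^{\pi}\Big[\sum_{t=1}^{\tau}(v-r_t)\Big],
\qquad D_v(\R)=\inf_\pi\Debt_v(\pi,\R),
\]
where $\tau\ge0$ ranges over bounded stopping times. The infimum is over all strategies, including those designed for $\R$.
\end{definition}
In particular, the expected reward of $\pi$ in $m$ steps is at least $mv-\Debt_v(\pi,\R)$, for every $m$.

\begin{definition}[Competitive Ratio]
With $v$ and all rewards in $[0,1]$, let
\[
\mathrm{CR}_k(n)=\sup_{M,\lambda,c,c_\rst,v}\ \inf_{\pi}\ \sup_{\R}\ \frac{\Debt_v(\pi,\R)}{1+D_v(\R)},
\]
where $\R$ ranges over MRMs with at most $n$ nodes and $V^*(\R)\ge v$.
\end{definition}

\subsection{Certificates}
\noindent Fix an MRM $\Hy$ and a level $v$. For a real function $d$ on the states of $M\otimes\Hy$, put
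\[
\Phi_ad(x)=\E[v-\hat r+d(x')\mid x,a],\qquad \Phi d(x)=\min_{a\in A\cup\{\rst\}}\Phi_ad(x),
\]
where $\hat r$ is the reward according to $\Hy$. These operators are monotone and continuous.

\begin{definition}[Certificate]
A $(v,B)$-certificate for $\Hy$ is a function $d$ with $0\le d\le B$ and $\Phi d\le d$. An action is \emph{greedy} at $x$ if it attains the minimum in $\Phi d(x)$.
\end{definition}

Let $\Delta$ be the largest value of $|v-r|$, where $r$ ranges over $c$, $c_\rst$ and the outputs of $\R$.

\begin{lemma}\label{lm:cert}
If $v\le V^*(\R)$, then $D=D_v(\R)$ is finite and $\R$ has a $(v,D+\Delta)$-certificate.
\end{lemma}
\begin{pf}
Under a strategy attaining the maximum in (\ref{eq:bias}), the process $\sum_{t\le m}(V^*(\R)-r_t)-\phi(x_m)$ is a martingale. Optional stopping gives $D\le\max\phi-\min\phi$.

Now let $d_0=0$ and $d_{m+1}=\max(0,\Phi d_m)$. This sequence is nondecreasing. Take any strategy, and let $\tau$ be the first $t\le m$ with $d_{m-t}(x_t)=0$. For $t<\tau$, whichever action $a$ is played, we have $d_{m-t}(x_t)\le\Phi_ad_{m-t-1}(x_t)$. Summing and taking expectations gives $d_m(x_0)\le\E\sum_{t\le\tau}(v-r_t)$. Hence $d_m(x_0)\le D$.

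Using the reset action, $d_{m+1}(x)\le\max(0,v-c_\rst+d_m(x_0))\le D+\Delta$ for every $x$. The limit of the $d_m$ is the required certificate.
\end{pf}

\section{\uppercase{The Framework}}
\label{sec:frame}

\subsection{Flow of Operation}
\noindent The learner's run is divided into {\em segments}. A segment with hypothesis $\Hy$, level $\ell$ and budget $B$ begins with a reset. If $\Hy$ has no $(\ell,B)$-certificate, the segment ends there. Otherwise the learner fixes a certificate and plays its greedy actions, tracking the node of $\Hy$. The segment then ends at the first {\em counter-example}, that is, the first step whose reward differs from the prediction of $\Hy$.

A {\em trial} of an accessible transition graph $G$ with budget $B$ goes as follows.
\begin{enumerate}
\item Let $\Hy$ be $G$ with every output set to $v+B$.
\item Play a segment with hypothesis $\Hy$, level $v$ and budget $B$.
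\item If there was no certificate, end the trial.
\item If the counter-example occurred on a transition already corrected in this trial, end the trial.
\item Otherwise, correct the output of that transition to the observed reward and go to step 2.
\end{enumerate}

Put $\omega_j=j^3N_k(j)$. The learner $\pi_1$ runs phases $i=0,1,2,\dots$. In phase $i$, for each $j$ with $\omega_j\le2^i$, it runs one trial of each of the $N_k(j)$ accessible graphs with $j$ nodes, with budget $B=2^i/\omega_j\ge1$.

A trial of a graph with $j$ nodes has at most $kj+1\le2kj$ segments. So the budgets of all segments of phase $i$ add up to at most
\begin{equation}\label{eq:phase}
\sum_{j\ge1}N_k(j)\cdot2kj\cdot\frac{2^i}{j^3N_k(j)}\le\frac{10}{3}\,k\,2^i.
\end{equation}

\subsection{Computing Certificates Efficiently}
\noindent The condition $\Phi d\le d$ is not convex, but it can be handled by a short sequence of linear programs.

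\begin{proposition}\label{pr:lp}
For rational data, one can find a $(v,B)$-certificate for $\Hy$, or decide that there is none, in polynomial time.
\end{proposition}
\begin{pf}
We maintain a set $Y$ of product states and a function $d\ge0$ such that $d=\Phi d$ on $Y$, $d=0$ outside $Y$, and $d$ lies below every certificate. We also maintain that every recurrent class of a memoryless strategy that lies inside $Y$ has mean reward below $v$. Initially $Y=\emptyset$ and $d=0$.

If $\Phi d\le0$ outside $Y$, then $\Phi d\le d$ everywhere. A certificate then exists exactly when $\max d\le B$, in which case $d$ is one.

Otherwise, add to $Y$ a new state $x$ with $\Phi d(x)>0$. Now $d\le\Phi d$ on $Y$, strictly at $x$. Averaging over the stationary distribution of a recurrent class in $Y$ through $x$ shows that its mean reward is below $v$. Consider the polyhedron
\[
\mathcal P=\{f:\ f=0\text{ outside }Y,\ \ f\le\Phi_af\text{ on }Y\text{ for all }a\},
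\]
which contains $d$.

We claim that every $f\in\mathcal P$ lies below every certificate $d^*$. Suppose that $\mu=\max(f-d^*)>0$. A maximizer $y$ lies in $Y$, and an action $a$ that is greedy for $d^*$ at $y$ satisfies
\[
f(y)\le\Phi_af(y)\le\Phi_ad^*(y)+\mu\le d^*(y)+\mu=f(y).
\]
So all successors of $y$ under $a$ are maximizers, and $\Phi_ad^*(y)=d^*(y)$. The maximizers then contain a recurrent class with mean reward exactly $v$, a contradiction.

Maximize $\sum_yf(y)$ over $\mathcal P$. If this program is unbounded, there is no certificate. Otherwise its optimum $f$ is the greatest element of $\mathcal P$, since $\mathcal P$ is closed under pointwise maxima. Thus $f\ge d$. Also $f=\Phi f$ on $Y$, or else a coordinate could be raised. Replace $d$ by $f$ and repeat. Each round enlarges $Y$, and the coefficients of each program come directly from the input.
\end{pf}

Between two actions, $\pi_1$ generates at most one graph and calls this procedure at most once. Accessible graphs can be counted in polynomial time and listed with polynomial delay \cite{amr07}. Since $N_k(j)\ge j^j$ (let $\lb$ form a fixed path and $\la$ be arbitrary), graphs in phase $i$ have at most $i+1$ nodes. We shall see that $i=O(n\log n+\log(2+D_v(\R)+\Delta))$ throughout. The computation per action is therefore polynomial in $\log(2+D_v(\R))$ and the encoding length of the instance, including $\R$.

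\section{\uppercase{Formal Guarantees of the Learning\\ Framework}}
\label{sec:guar}

\noindent We prove two guarantees. ${\bf (1)}$ If $v\le V^*(\R)$, then $\pi_1$ obtains $v$ with bounded debt. ${\bf (2)}$ If $v<V^*(\R)$, then a variant obtains $V^*(\R)$ with bounded debt. Both rest on the fact that a segment costs little, however long it lasts and however wrong its hypothesis is.

\subsection{Consequence of Playing a Segment}
\noindent Define the {\em charge} of a segment with hypothesis $\Hy$, level $\ell$ and budget $B$ as
\[
|\ell-c_\rst|+B+\max|\hat r-r|,
\]
where $\hat r$ ranges over the outputs of $\Hy$ and $r$ over those of $\R$.

\begin{lemma}\label{lm:seg}
Suppose a learner plays segments, possibly cutting some short. Let $\ell_t$ be the level at step $t$, and let $C_m$ be the total charge of the segments begun by step $m$. There are martingale differences $\xi_t$ such that, on every run and for all $m$,
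\[
\sum_{t\le m}(\ell_t-r_t)\le C_m+\sum_{t\le m}\xi_t.
\]
Moreover, $|\xi_t|\le B+2\max|\ell_t-\hat r|$, where $B$ is the current budget and $\hat r$ ranges over the rewards that the current hypothesis can predict.
\end{lemma}
\begin{pf}
On the opening reset of a segment, put $\xi_t=0$. On any other step, let $d$ be the certificate, let $x_{t-1}$ and $x_t$ be the states of $M\otimes\Hy$ before and after the step, and let $\hat r_t$ be the predicted reward. Put
\[
\xi_t=\ell_t-\hat r_t+d(x_t)-\Phi d(x_{t-1}).
\]
Given the history, $\hat r_t$ and $x_t$ are functions of the next state of $M$, whose law does not depend on $\R$. Since the action is greedy, $\xi_t$ has conditional mean zero, and it obeys the stated bound.

As $\Phi d\le d$, we have $\ell_t-\hat r_t\le\xi_t+d(x_{t-1})-d(x_t)$. Over any initial part of a segment, the terms in $d$ telescope to at most $B$. We have $r_t=\hat r_t$ except possibly on the last step of the segment. That step and the opening reset are covered by the other two terms of the charge.
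\end{pf}

\subsection{Reaching the Expert Value}
\begin{theorem}\label{th:upper}
Let $\R$ have $n$ nodes, let $v\le V^*(\R)$, and write $D=D_v(\R)$. Then
\[
\Debt_v(\pi_1,\R)\le40\,k\,n^3N_k(n)\,(1+\Delta)\max(1,D+\Delta).
\]
If $v$ and all rewards lie in $[0,1]$, this is at most $80kn^3N_k(n)(1+D)$. On every run, $\pi_1$ settles on a final hypothesis $\Hy$ with $V^*(\Hy)\ge v$. With probability 1, its mean payoff is at least $v$.
\end{theorem}
\begin{pf}
Let $i^*$ be the least $i\ge0$ with $2^i\ge\omega_n\max(1,D+\Delta)$. We first show that the trial of the graph of $\R$ in phase $i^*$, if it is reached, never ends.

Its budget satisfies $B\ge D+\Delta$, so the initial outputs $v+B$ are at least the true ones. The hypothesis and $\R$ are always in the same node, so a corrected output is the true output. Hence step 4 never ends the trial, and the outputs of the hypothesis always dominate those of $\R$. The certificate of Lemma~\ref{lm:cert} is then a certificate for the hypothesis, so step 3 never ends the trial either. Thus no run gets beyond phase $i^*$.

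Every output $\hat r$ of a hypothesis with budget $B$ satisfies $|\hat r-v|\le\max(B,\Delta)$. The charge of a segment is therefore at most $2B+3\Delta\le3B(1+\Delta)$. By (\ref{eq:phase}), on every run and for all $m$,
\[
C_m\le10k(1+\Delta)\sum_{i\le i^*}2^i\le40k(1+\Delta)\,\omega_n\max(1,D+\Delta).
\]
The differences $\xi_t$ of Lemma~\ref{lm:seg} are uniformly bounded. Optional stopping gives the bound on the debt, and the strong law gives $\mathcal{MP}\ge v$ with probability 1.

Finally, each run has finitely many segments, so the last one is infinite. Its hypothesis $\Hy$ has a certificate at level $v$. Applying Lemma~\ref{lm:seg} to this one segment, with $\Hy$ as the true machine, shows that $V^*(\Hy)\ge v$.
\end{pf}

\subsection{Going Beyond the Expert Value}
\noindent If the expert underestimates the optimum, the surplus can pay for further exploration. In this subsection, $v$ and all rewards lie in $[0,1]$.

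The learner $\pi_2$ has the same phases, graphs and budgets as $\pi_1$. At the start of a phase, every graph of that phase is {\em live} and has all its outputs set to 1. The {\em level} of a live graph with budget $B$ is the largest $\ell\in[0,1]$ for which it has an $(\ell,B)$-certificate under its current outputs. This exists by compactness, since $d=0$ works for $\ell=0$.

The learner repeatedly picks a live graph of largest level and plays a segment at that level. After a counter-example, it corrects the output concerned. If that output had already been corrected in this phase, the graph ceases to be live. Phase $i$ ends when no live graph has level above $v$. It also ends as soon as its {\em surplus}, the sum of $\ell_t-v$ over its steps, reaches $20k\cdot8^i$.

\begin{theorem}\label{th:opt}
Let $\R$ have $n$ nodes and let $v<V^*(\R)$. With probability 1, the mean payoff of $\pi_2$ is $V^*(\R)$. Moreover, for every $v'\in(v,V^*(\R)]$,
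\[
\Debt_v(\pi_2,\R)\le40\,k\,n^3N_k(n)\,(1+D_{v'}(\R)).
\]
\end{theorem}
\begin{pf}
Each graph gets at most $kj+1$ segments per phase, so (\ref{eq:phase}) still holds. A segment has charge at most $B+2\le3B$, so phase $i$ has charge at most $10k2^i$. Every phase is finite, because it has finitely many segments and an infinite segment would have infinite surplus.

Let $i_0$ be the least $i\ge0$ with $2^i\ge\omega_n(1+D_{v'}(\R))$. As in the previous proof, in each phase $i\ge i_0$ the graph of $\R$ stays live with level at least $v'$. So such a phase has $\ell_t\ge v'$ throughout. It ends with surplus at least $20k\cdot8^i$, which covers the charge of phase $i+1$. Writing $v-r_t=(\ell_t-r_t)-(\ell_t-v)$, we get from Lemma~\ref{lm:seg} that
\[
\sum_{t\le m}(v-r_t)\le\sum_{i\le i_0}10k2^i+\sum_{t\le m}\xi_t.
\]
A phase $i>i_0$ starts after at least $8^{i-1}$ steps. Hence the phase containing step $t$ satisfies $2^i\le\max(2^{i_0},2t^{1/3})$, and $|\xi_t|\le2^i+2$. Optional stopping gives the bound on the debt.

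The same estimate shows that $C_m/m\to0$ and that the strong law applies. Taking $v'=V^*(\R)$, we have $\ell_t\ge V^*(\R)$ for all large $t$. By Lemma~\ref{lm:seg}, $\mathcal{MP}\ge V^*(\R)$ with probability 1. Equality follows because $\E[\mathcal{MP}]\le V^*(\R)$.
\end{pf}

The running example shows that our assumptions about the expert are needed.

\begin{proposition}
In the running example, $D_{1/2}(\R_0)=0$. Suppose that under $\R_1$ a learner $\pi$ has mean payoff 1 with probability 1, or has finite debt at level 1. Then $\Debt_{1/2}(\pi,\R_0)\ge1/(2\eta)$.
\end{proposition}
\begin{pf}
Always working has debt 0 at level $1/2$. Under either assumption, $\pi$ observes $\lb$ with probability 1 under $\R_1$. The two machines agree until then, so the same holds under $\R_0$. This takes $1/\eta$ searches in expectation. Under $\R_0$, each search falls short of the level by $1/2$, and no step exceeds the level. Monotone convergence gives the claim.
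\end{pf}

Since $\eta$ is arbitrary, Theorem~\ref{th:opt} cannot be extended to $v=v'=V^*(\R)$. Likewise, a learner that is given no expert value cannot match Theorem~\ref{th:upper} at level $V^*(\R)$ with any factor independent of the MDP, even for two nodes.

\section{\uppercase{Worst-Case Evaluation}}
\label{sec:lower}

\noindent We now show that the factor $N_k(n)$ cannot be avoided. We first build a domain in which the agent earns nothing until it has described the hidden graph correctly. We then count the graphs that this domain can tell apart.

\begin{definition}[Funnel]
A transition graph with start node $q_0$ is a \emph{funnel} if it has a node $\rho$ with $\rho\lb=\rho$ that is reached from every node by repeating $\lb$. The \emph{height} $h(q)$ is the least $i$ with $q\lb^i=\rho$. The \emph{profile} of the funnel is the map $w\mapsto h(q_0w)$ on $Z^*$. A word is \emph{clean} if its path from $q_0$ does not use the $\lb$-loop at $\rho$.
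\end{definition}
Apart from that loop, the $\lb$-transitions of a funnel form a tree with root $\rho$, in which $q\lb$ is the parent of $q$.

\subsection{The Examination Domain}
\noindent Let $\mathcal F$ be a nonempty family of accessible funnels with $p$ nodes. A finite set $W$ of words {\em separates} $\mathcal F$ if any two members have profiles that differ on some word of $W$ that is clean for both.

\begin{lemma}\label{lm:exam}
Suppose that $W$ separates $\mathcal F$. There are a deterministic MDP and MRMs $\R_G$ $(G\in\mathcal F)$, with $p+5$ nodes, rewards in $\{0,1\}$ and $V^*(\R_G)=1$, such that every learner $\pi$ satisfies, for some $G$,
\[
\Debt_{1/2}(\pi,\R_G)\ge\frac{|\mathcal F|}{16}\,\big(1+D_{1/2}(\R_G)\big).
\]
\end{lemma}
\begin{pf}
{\em The machines.} Add to $G$ five nodes $u_0,e,g,\bot,\top$, and make $u_0$ the start node. Replace the loop at $\rho$ by $\rho\lb=e$, and set
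\[
u_0\la=q_0,\qquad u_0\lb=u_0,\qquad e\lb=u_0,\qquad e\la=g,\qquad g\la=\top.
\]
All transitions from $\top$ are loops with output 1. All transitions not yet specified lead to $\bot$. All other outputs are 0, and $c=c_\rst=0$.

For a word $w$ and $0\le j<p$, define the {\em test}
\[
\theta(w,j)=\la\,w\,\lb^{j+1}\,\la\,\lb^{p+1}.
\]
Let $w$ be clean, and read the test from $u_0$. After $\la w\lb^{j+1}$, the machine is in a node of $G$ if $j<h(q_0w)$, in $e$ if $j=h(q_0w)$, and in $u_0$ if $j>h(q_0w)$. The word $\lb^{p+1}$ takes every node of $G$ to $u_0$, and takes $g$ to $\bot$. So the test ends in $\bot$ if $j=h(q_0w)$, and in $u_0$ otherwise. It never visits $\top$.

{\em The MDP.} From its initial state, the MDP conducts an examination. It goes through the words $w\in W$ in a fixed order, and asks one question for each prefix $w'$ of $w$, from the empty prefix up to $w$ itself. The agent answers by choosing $y\in\{0,\dots,p-1\}$, in a step labeled $null$. The MDP then emits, letter by letter, the tests $\theta(w',j)$ for all $j\ne y$. If $y=0$ and the next letter of $w$ is $\lb$, the remaining prefixes of $w$ are skipped.

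Apart from answering and resetting, the agent has no influence on the examination. We pad with $null$ steps so that every complete examination has the same length $\Lambda\ge p+5$, a multiple of 4. After the examination comes a free mode, in which each action emits a letter of the agent's choice.

As long as the answers are the true heights $h(q_0w')$, the prefixes asked about are exactly the clean ones, and the machine returns to $u_0$ after every test. The first false answer sends it to $\bot$. So exactly one complete sequence of answers avoids $\bot$. We call it the {\em key} of $G$. No reward is paid until an examination has been completed with the key. Since $W$ separates $\mathcal F$, different members have different keys.

{\em The debts.} An informed agent enters the key, emits $\la\lb^{h(q_0)+1}\la\la$, and then earns 1 forever. So $V^*(\R_G)=1$ and
\[
1+D_{1/2}(\R_G)\le1+(\Lambda+p+3)/2\le\Lambda.
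\]

Let $m=\Lambda|\mathcal F|/4$, and run $\pi$ for $m$ steps with all rewards equal to 0. It completes at most $|\mathcal F|/4$ examinations. Hence there is a $G$ whose key it completes with probability at most $1/4$. This probability is the same under $\R_G$, since the two processes agree until the key is completed. The expected reward in $m$ steps under $\R_G$ is thus at most $m/4$. The debt is at least $m/2-m/4=\Lambda|\mathcal F|/16$.
\end{pf}

\begin{lemma}\label{lm:sep}
If the members of $\mathcal F$ have pairwise different profiles, then some finite set separates $\mathcal F$.
\end{lemma}
\begin{pf}
For each pair of members, take a shortest word $w$ on which their profiles differ. Suppose $w=w'\lb w''$, where $w'$ leads to the root in one of them. The profiles agree on $w'$, so $w'$ leads to the root in both. Then the profiles differ on the shorter word $w'w''$, a contradiction. So $w$ is clean for both.
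\end{pf}

\subsection{Counting Profiles}
\noindent First we show that restricting to funnels loses only a factor $p$. The proof uses the classical decomposition by accessible part \cite{l69}. Write $[m]=\{1,\dots,m\}$.

\begin{lemma}\label{lm:funnel}
The number $F(p)$ of accessible funnels with $p$ nodes, up to isomorphism, is $N_k(p)/p$.
\end{lemma}
\begin{pf}
Classify the transition graphs on $[m]$ with start node 1 by their accessible part. This gives
\[
m^{km}=\sum_{j=1}^m\frac{(m-1)!}{(m-j)!}\,N_k(j)\,m^{k(m-j)}.
\]
Among these graphs there are $m^{m-1}m^{(k-1)m}$ funnels, by Cayley's formula. A graph is a funnel exactly when its accessible part is a funnel and the other $\lb$-transitions form a forest rooted in that part. There are $jm^{m-j-1}$ forests on $[m]$ with $j$ given roots. Therefore
\[
m^{km-1}=\sum_{j=1}^m\frac{(m-1)!}{(m-j)!}\,F(j)\,j\,m^{k(m-j)-1}.
\]
So $N_k(j)$ and $jF(j)$ solve the same triangular system.
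\end{pf}

Next we need a fact about random surjections.

\begin{lemma}\label{lm:spread}
Choose a sequence in $[p]^{kp}$ uniformly among those that use every value. Condition on some of its entries, leaving $f\ge p/2$ positions free. Then a given free position takes a given value $y$ with probability at most $3/p$.
\end{lemma}
\begin{pf}
By symmetry, it is the only free position with value $y$ with probability at most $1/f$. If another free position also has value $y$, we may change the given entry to any of the $p$ values and keep the sequence surjective. The original sequence can be recovered from the result, so this case has probability at most $1/p$.
\end{pf}

\begin{proposition}\label{pr:profiles}
For fixed $k\ge2$, the accessible funnels with $p$ nodes have at least $N_k(p)/p^{O(1)}$ different profiles.
\end{proposition}
\begin{pf}
We may assume that $p$ is large. Write $q\sim q'$ if $h(qw)=h(q'w)$ for all words $w$. We shall show that many funnels have only boundedly many equivalent pairs of nodes, and that few such funnels share a profile.

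{\em Step 1: a random model.} The Pr\"ufer code is a bijection from rooted trees on $[p]$ to $[p]^{p-1}$ in which each node occurs once for each of its children. Encode a funnel on $[p]$ by the Pr\"ufer code of its tree, the targets of its $(k-1)p$ transitions not labeled $\lb$, and its start node. This is a bijection onto $[p]^{kp}$.

Let $\Omega$ be the set of funnels whose code uses every value, with the uniform distribution. Then $|\Omega|=p!\stir{kp}{p}$, and $\Omega$ contains all $p!F(p)$ accessible funnels on $[p]$. By Lemma~\ref{lm:funnel} and (\ref{eq:korsh}), a random member of $\Omega$ is accessible with probability at least some $\epsilon>0$ that depends only on $k$.

Let $m=\lceil\log_2p\rceil$. By Lemma~\ref{lm:spread}, some value occurs at least $m$ times in the code with probability at most
\[
p\binom{kp}{m}(3/p)^m\le p\,(3k)^m/m!=o(1).
\]
So, except with probability at most $\epsilon/4$, every node has at most $m$ incoming transitions.

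{\em Step 2: the shape of the tree.} Fix nodes $q\ne q'$. For $j\ge1$, let $E_j$ be the event that $h(q)=h(q')$ and that $j$ is least with $q\lb^j=q'\lb^j$. On $E_j$, the nodes $y=q\lb^{j-1}$ and $y'=q'\lb^{j-1}$ are distinct children of one parent, and their subtrees are disjoint. Moving one of them to a new parent outside its own subtree gives a member of $\Omega$, since the old parent keeps a child. We use this in two ways.

First, move the one with the smaller subtree, breaking ties in favor of $y$. There are at least $p/2$ choices of parent. In the result we still have $y=q\lb^{j-1}$ and $y'=q'\lb^{j-1}$. So the original funnel and the choice can be recovered once we know which node was moved. Hence $|E_j|\,p/2\le2|\Omega|$, that is, $\Pr(E_j)\le4/p$.

Second, move $y$ to one of the $j$ parents $q'\lb^i$ with $0\le i<j$. The path from $q'$ to the root is unchanged. In the result, $j$ is the least exponent for which $q\lb^j$ lies on that path. So the result determines $j$, $i$, $y$ and the old parent $q'\lb^j$. Hence $\sum_jj\Pr(E_j)\le1$.

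Using the first bound for $j\le\sqrt p$ and the second for larger $j$, we get $\Pr(h(q)=h(q'))\le5/\sqrt p$. Call the pair $\{q,q'\}$ {\em close} if $E_j$ holds for some $j\le7$. In expectation, there are at most $3p^{3/2}$ pairs of equal height and at most $14p$ close pairs. By Markov's inequality there is a constant $K$ such that, except with probability at most $\epsilon/4$, each height is shared by at most $Kp^{3/4}$ nodes and there are at most $Kp$ close pairs. Call such a tree {\em tame}.

{\em Step 3: few equivalent pairs.} Condition on the whole code except the $p$ targets of $\la$, and suppose that the tree is tame. For each pair $q\neq q'$ we shall reveal at most 16 of these targets, so Lemma~\ref{lm:spread} applies to each revelation. Let $\Pi$ be the set of pairs $(qw,q'w)$ with $qw\ne q'w$. Its {\em support} is the set of nodes that occur in these pairs. We bound the probability that $q\sim q'$ in two cases.

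Suppose first that the support has at least 15 nodes. Explore in rounds. In each round, among the pairs of $\Pi$ reachable from $(q,q')$ by known transitions, pick by a fixed rule one containing a node $y$ with $y\la$ unknown. Let $y'$ be its partner. Reveal $y'\la$ if necessary, and then reveal $y\la$. The round {\em succeeds} if $h(y\la)=h(y'\la)$, which has conditional probability at most $3Kp^{-1/4}$.

If no pair can be picked, then all of $\Pi$ has been reached, and the $\la$-target of every node of the support has been revealed. Seven rounds reveal at most 14 targets, so in the present case there are at least eight rounds. If $q\sim q'$, they all succeed. Thus the probability that $q\sim q'$ with support of size at least 15 is at most $(3K)^8p^{-2}$.

Suppose next that $q\sim q'$ and that the support has at most 14 nodes. Some $E_j$ holds, and the $2j$ distinct nodes $q\lb^i,q'\lb^i$ with $i<j$ lie in the support. So the pair is close. Also, the list
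\[
q,\ q',\ q\la,\ q'\la,\ \dots,\ q\la^7,\ q'\la^7
\]
contains a repetition, since otherwise its 16 nodes would lie in the support. Reveal the list in order up to the first repetition. Each step reveals a fresh target, so a repetition has probability at most $14\cdot15\cdot3/p=630/p$.

Summing over pairs, the conditional expected number of equivalent pairs of distinct nodes is at most $(3K)^8+630K$. By Markov's inequality there is an integer constant $J$ such that this number exceeds $J$ with conditional probability at most $\epsilon/4$.

Call a funnel {\em good} if it is accessible, has in-degrees at most $m$, and has at most $J$ equivalent pairs. We have shown that a fraction at least $\epsilon/4$ of $\Omega$ is good. So there are at least $\frac\epsilon4\stir{kp}{p}$ good funnels up to isomorphism.

{\em Step 4: few good funnels share a profile.} By the Myhill--Nerode construction, the profile of an accessible funnel determines its quotient by $\sim$ up to isomorphism. A good funnel has at most $J$ more nodes than its quotient, so there are at most $p^J$ possibilities for the class sizes.

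Given the sizes, it remains to choose a member of a prescribed class as the start node and as the target of each transition. Classes with more than one member contain at most $2J$ nodes in total, and each has at most $J+1$ members. So at most $2Jm+1$ of these choices are not forced. Up to isomorphism, a profile therefore belongs to at most $p^J(J+1)^{2Jm+1}=p^{O(1)}$ good funnels. Together with (\ref{eq:korsh}), this proves the proposition.
\end{pf}

\subsection{The Optimal Competitive Ratio}
\begin{theorem}\label{th:lower}
For each $k\ge2$ there is a constant $\gamma_k$ such that the following holds for all $n\ge6$. There is a deterministic MDP on which every learner $\pi$ satisfies
\[
\Debt_{1/2}(\pi,\R)\ge\frac{N_k(n)}{n^{\gamma_k}}\,\big(1+D_{1/2}(\R)\big)
\]
for some MRM $\R$ with $n$ nodes, rewards in $\{0,1\}$ and $V^*(\R)=1$. If the factor $N_k(n)/n^{\gamma_k}$ is replaced by $\frac1{16}(n-5)^{(k-1)(n-5)}$, the MDP can be taken to have $O(n^5)$ states, with $D_{1/2}(\R)=O(n^4)$.
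\end{theorem}
\begin{pf}
Let $p=n-5$. For the first claim, let $\mathcal F$ contain one accessible funnel with $p$ nodes for each profile that occurs. Apply Lemmas~\ref{lm:sep} and~\ref{lm:exam} and Proposition~\ref{pr:profiles}. By (\ref{eq:korsh}), $N_k(n-5)\ge N_k(n)/n^{O(1)}$.

For the second claim, take the nodes $0,\dots,p-1$, with $q_0=p-1$ and $q\lb=\max(q-1,0)$. Let the other transitions be arbitrary. This gives $p^{(k-1)p}$ accessible funnels, all with $h(q)=q$. The clean words $\lb^iz$, for $0\le i<p$ and $z\ne\lb$, separate them. The examination has $O(p^2)$ questions. Each has $p$ answers, and each answer is followed by $O(p^2)$ letters. So the MDP has $O(p^5)$ states and $\Lambda=O(p^4)$.
\end{pf}

The learner in this theorem may know $n$ and may use unlimited computation. The debt is witnessed at a fixed time, so the bound does not depend on our use of stopping times. Nor does it depend on some words being unrealizable. An extra action that jumps to the free mode with a tiny probability makes every word realizable, and changes the expected reward up to that fixed time by as little as we like.

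Theorems~\ref{th:upper} and~\ref{th:lower}, together with (\ref{eq:korsh}), give our main conclusion.

\begin{corollary}
For fixed $k\ge2$, the ratio $\mathrm{CR}_k(n)$ equals $N_k(n)$ up to a factor polynomial in $n$. That is,
\[
\mathrm{CR}_k(n)=\beta_k^{\,n}\,n^{(k-1)n+O(1)}.
\]
The learner $\pi_1$ attains this for all $n$ simultaneously.
\end{corollary}

\section{\uppercase{Conclusion}}

\noindent We strengthened the eventual guarantee of \cite{rrrm} to a bound on the expected total shortfall that holds at all times and for every MDP. Up to a polynomial factor, the price of not knowing the reward machine is the number of its possible transition graphs. Without an expert value, no such price holds uniformly over MDPs. With a strict underestimate, the agent can also reach the optimum.

These are worst-case results. They do not suggest that enumeration is preferable to $L^*$ on benign domains. Like \cite{rrrm}, they assume known dynamics, deterministic rewards and a reset action.

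We have not optimized the exponent $\gamma_k$. Also, our sharp lower bound uses a large MDP, while our MDPs of polynomial size force the factor $n^{(k-1)n-O(1)}$. We leave open whether MDPs of polynomial size can force the remaining factor $\beta_k^{\,n}$.

\end{document}
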